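# A Square-Root Entropy Bound for Estimating and Testing Complete Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $X$ be a random vector with known distribution, and let $\vec Y$ be a random vector with continuous marginals. We bound the sample size needed to estimate the measure of complete dependence $\delta(\vec Y\mid X)$ over an arbitrary convex model, in terms of the metric entropy $H$ of the model in Sobolev distance. For unknown response marginals, fixed response dimension and fixed accuracy $\varepsilon$, order $\sqrt H/\log H$ observations are necessary and order $H$ are sufficient, with $H$ evaluated at constant multiples of $\sqrt\varepsilon$. Both orders are attained. The same bounds hold for testing any given class of functional relationships against $\delta\le1-\varepsilon$. For known marginals, we consider models in which the centered conditional distribution function, as a function of the predictor, lies in a convex class containing zero. If this class has entropy of order $\rho^{-\gamma}$ at radius $\rho$, then the minimax error is at least of order $n^{-4/(\gamma+4)}$. In particular, the rate $n^{-1/2}$ requires $\gamma\le4$.

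**MSC:** 62G05; 62G10; 62H20

**Keywords:** measure of complete dependence; copula; Sobolev distance; metric entropy; minimax lower bound

## 1. Introduction

How many observations does it take to confirm that one random vector is a function of another? One method is to find the function. Measures of complete dependence promise a shortcut: a single number that equals one exactly when such a function exists. They were introduced for random variables in [2–4] and extended to response vectors in [5]. The measure of [2] is also the limit of Chatterjee's coefficient [6] (see [7] for vector predictors).

Kinon [1] constructed a kernel estimator for response vectors with known marginals. The motivation was that the usual copula estimators converge in Chebyshev distance, while the measure calls for the stronger Sobolev distance. This leads to a converse question. Must we be able to approximate the whole copula in Sobolev distance in order to estimate one number, and how much can the shortcut save?

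Earlier answers concern particular models. On the class of all copulas, the measure is not weakly continuous, which obstructs uniform inference [8]. Under regularity conditions, it can be estimated efficiently [9]. On Hölder classes, the minimax rates for quadratic functionals are known [10–12], with lower bounds based on perturbations built specially for those classes. For estimating a whole distribution no special construction is needed, since Fano's inequality converts metric entropy into a lower bound [13]. We know of no comparable result for $\delta$.

The closest results come from other problems. Gerber and Polyanskiy [14] found a square-root relation between testing and estimation in several classical models. Jia and Polyanskiy [15] proved a corresponding lower bound for orthosymmetric convex sets in the Gaussian sequence model. For Boolean functions, distinguishing a class from random labels is polynomially equivalent to learning it [16, 17], and some specific classes can be tested with about the square root of the sample size needed to learn them [18].

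In this work, we prove a square-root counterpart of Fano's inequality (Theorem 3.1). Given $M$ separated distributions within Kullback–Leibler divergence $\kappa$ of a common distribution, Fano's inequality says that they cannot be identified if $n\kappa\ll\log M$. We show that, apart from two terms not involving $n$, the measure $\delta$ cannot be estimated on their convex hull if $n\kappa\ll\sqrt{\log M}$. No symmetry, smoothness or product structure is required.

Section 3 draws the following consequences for a predictor with known distribution.

- With unknown response marginals, $\delta$ can be estimated uniformly consistently on a convex model if and only if the model is totally bounded in Sobolev distance. At fixed accuracy, the shortcut saves at most a square root and a logarithm. The same limit applies to testing any class of functional relationships.
- With known marginals, and for models given by a convex constraint in the predictor, no class admits a faster rate than the Hölder class with the same entropy exponent.

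Examples showing that the bounds for estimation are sharp appear in Section 4. We begin with notation.

## 2. Preliminaries

Write $\mathbb I=[0,1]$. Let $X$ take values in $\mathbb R^p$ and have a known distribution $\mu$. Let $\vec Y=(Y_1,\dots,Y_d)$ have continuous marginal distribution functions $G_i$, and put $\vec V=(G_1(Y_1),\dots,G_d(Y_d))$. Denote by $\mathcal P$ the convex set of all possible laws of $(X,\vec V)$. A *model* is a nonempty subset of $\mathcal P$. For $P\in\mathcal P$, let
$$\tau_P(x,\vec v)=P(\vec V\le\vec v\mid X=x),\qquad \upsilon_P(\vec v)=P(\vec V\le\vec v),$$
$$W(P)=\iint\tau_P(1-\tau_P)\,d\mu\,d\vec v,\qquad Z(P)=\int\upsilon_P(1-\upsilon_P)\,d\vec v .$$
With $\|\cdot\|$ the norm of $L^2(d\mu\,d\vec v)$, the measure of complete dependence is
$$\delta(P)=\frac{\|\tau_P-\upsilon_P\|^2}{Z(P)}=1-\frac{W(P)}{Z(P)} .$$
It lies in $\mathbb I$, vanishes exactly under independence, and equals one exactly when $\vec Y$ is a measurable function of $X$.

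We call $\|\tau_P-\tau_Q\|$ the *Sobolev distance* between $P$ and $Q$. When $\mu$ is uniform on $\mathbb I$, the elements of $\mathcal P$ are the $(d+1)$-copulas $C$, we have $\tau=\partial_1C$, and $\delta$ is the measure studied in [1]. Our distance is then the part of the usual Sobolev distance in the direction of the predictor.

Since $1-\upsilon_P(\vec v)\ge1-v_1$, we have $Z(P)\ge\frac12\mathbb E\big[(1-V_1)^2\prod_{i\ge2}(1-V_i)\big]$. Jensen's inequality and $\mathbb E\log(1-V_i)=-1$ therefore give
$$z_d:=\tfrac12e^{-d-1}\le Z(P)\le\tfrac14 .$$

A set is *$\rho$-separated* if its points are at distance at least $\rho$ from each other. The *entropy* $H(\mathcal C,\rho)$ is the supremum of the logarithms of the sizes of the $\rho$-separated subsets of $\mathcal C$. Thus $\mathcal C$ is totally bounded if and only if its entropy is finite for all $\rho>0$. We use the same notation for subsets of $L^2(\mu)$.

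Given an i.i.d. sample $(X_k,\vec Y_k)_{k\le n}$, let $G_{in}$ be the empirical marginals, and let $\hat V_k=(G_{in}(Y_{ki}))_{i\le d}$ be the normalized ranks. By the Dvoretzky–Kiefer–Wolfowitz inequality,
$$\Delta_n:=\sum_i\sup|G_{in}-G_i|\quad\text{satisfies}\quad\mathbb E\Delta_n\le C_dn^{-1/2}.$$
Throughout, $c_d$ and $C_d$ are positive constants that depend only on $d$ and may change from line to line.

We next recall the estimator of [1], for $\mu$ uniform on $\mathbb I$. Let $\phi$ be a smooth symmetric probability density supported in $[-1,1]$, with distribution function $\Phi$. Put $\phi_h=h^{-1}\phi(\cdot/h)$ and $\Omega(\vec v)=\prod_i\Phi(v_i)$, and define
$$\alpha_n(u,\vec v)=\frac1n\sum_k\phi_h(u-X_k)\,\Omega\Big(\frac{\vec v-\hat V_k}h\Big),\qquad \beta_n(\vec v)=\frac1n\sum_k\Omega\Big(\frac{\vec v-\hat V_k}h\Big),$$
$$\delta_n=\frac{\|\alpha_n-\beta_n\|^2}{\int\beta_n(1-\beta_n)\,d\vec v}.$$
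In [1], the true values $\vec V_k$ are used in place of $\hat V_k$, and asymptotic normality is stated for $\tau$ with bounded continuous first derivatives. That result is not used below.

Finally, $\mathrm{KL}$ denotes Kullback–Leibler divergence and $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. We also use Fano's inequality: if $\theta$ is uniform on $M\ge2$ points, then a guess based on data $S$ is correct with probability at most $(I(\theta;S)+\log2)/\log M$, where $I$ is mutual information. See [19] for both.

## 3. Main Results

For a probability vector $\pi$, write $P_\pi=\sum_j\pi_jP_j$. A sample from $\sum_j\pi_jP_j^n$ uses one random index for all observations, whereas a sample from $P_\pi^n$ draws a new index for each. Our first theorem finds a $\pi$ for which these samples look alike although the values of $\delta$ differ.

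**Theorem 3.1.** *Let $0<\rho\le1$, and let $P_1,\dots,P_M\in\mathcal P$ be $\rho$-separated. Suppose that $\mathrm{KL}(P_j\|Q)\le\kappa$ for some probability measure $Q$ and all $j$. If*
$$\log M\ge10^4\Big(n^2\kappa^2+\frac{\kappa}{\rho^2}+\log\frac2\rho\Big),$$
*then there is a probability vector $\pi$ with $\max_j\pi_j\le1/10$ such that*
$$\mathrm{TV}\Big(\sum_j\pi_jP_j^n,\;P_\pi^n\Big)\le\frac1{10}$$
*and $\delta(P_j)\ge\delta(P_\pi)+\rho^2$ whenever $\pi_j>0$.*

*Proof.* Divide $[0,1/4]$ into at most $6/\rho^2$ intervals of length at most $\eta=\rho^2/20$. By the pigeonhole principle, there is a subfamily of size $M'\ge M\rho^4/36$ on which both $W$ and $Z$ vary by at most $\eta$. We keep only this subfamily.

Let $\theta$ be uniform on its indices. Given $\theta$, draw auxiliary observations $S_1,S_2,\dots$ independently from $P_\theta$. Put $T=\lceil100n^2\kappa+10/\rho^2\rceil$. By Claim 1 in the appendix, there is $t\in[T,2T)$ for which the posterior distribution $\pi$ of $\theta$ given $S_1,\dots,S_t$ satisfies
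$$\mathbb E\,\mathrm{KL}\Big(\sum_j\pi_jP_j^n\,\Big\|\,P_\pi^n\Big)\le\frac{n^2\kappa}{2T}\le\frac1{200},\qquad \mathbb E\max_j\pi_j\le\frac{2T\kappa+\log2}{\log M'}\le\frac1{40}.$$
The last inequality uses $T\le100n^2\kappa+11/\rho^2$ and $\log M'\ge\log M-6\log(2/\rho)$.

All $P_j$ have the same $X$-marginal, so $\tau_{P_\pi}=\sum_j\pi_j\tau_{P_j}$. Denote
$$a=\sum_j\pi_j\|\tau_{P_j}-\tau_{P_\pi}\|^2,\qquad b=\sum_j\pi_j\|\upsilon_{P_j}-\upsilon_{P_\pi}\|^2 .$$
The posterior mean $\upsilon_{P_\pi}$ estimates $\upsilon_{P_\theta}$ at least as well in mean square as the empirical distribution function of the $t$ auxiliary responses. Hence $\mathbb Eb\le1/(4T)\le\rho^2/40$.

By Markov's inequality, each of the three random variables just bounded exceeds four times its bound with probability at most $1/4$. We can therefore fix a realization of $\pi$ for which
$$\mathrm{KL}\Big(\sum_j\pi_jP_j^n\,\Big\|\,P_\pi^n\Big)\le\frac1{50},\qquad\max_j\pi_j\le\frac1{10},\qquad b\le\frac{\rho^2}{10}.$$
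Pinsker's inequality gives the bound on total variation. Moreover,
$$a=\frac12\sum_{i,j}\pi_i\pi_j\|\tau_{P_i}-\tau_{P_j}\|^2\ge\frac{\rho^2}2\Big(1-\max_j\pi_j\Big)\ge\frac{9\rho^2}{20}.$$

Now $W(P_\pi)=\sum_i\pi_iW(P_i)+a$ and $Z(P_\pi)=\sum_i\pi_iZ(P_i)+b$. Fix $j$ in the subfamily and put $r=W(P_j)/Z(P_j)\in\mathbb I$. Then
$$W(P_\pi)-rZ(P_\pi)\ge\big(W(P_j)-\eta+a\big)-r\big(Z(P_j)+\eta+b\big)\ge a-b-2\eta\ge\frac{\rho^2}4 .$$
The left side equals $Z(P_\pi)\big(\delta(P_j)-\delta(P_\pi)\big)$, and $Z(P_\pi)\le1/4$. ∎

We first apply this theorem to models with no density or smoothness assumption. Fix $0<\varepsilon\le1/9$. In the following two problems, $\mu$ and $\mathcal C$ are known, but the procedure must work for all continuous marginals $G_1,\dots,G_d$.

- **(E)** The model $\mathcal C$ is convex. We want an estimator that is within $\varepsilon$ of $\delta(P)$ with probability at least $2/3$, for every $P\in\mathcal C$.
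- **(T)** The model $\mathcal C$ is any set of laws with $\delta=1$. We want a test that accepts with probability at least $2/3$ under every $P\in\mathcal C$, and rejects with probability at least $2/3$ under every $P\in\mathcal P$ with $\delta(P)\le1-\varepsilon$.

**Theorem 3.2.** *The following hold for each of the problems (E) and (T).*

1. *If $n$ observations suffice, then*
$$H(\mathcal C,3\sqrt\varepsilon)\le C_d\Big(n^2+\frac1\varepsilon\Big)\log^2\frac{2n}\varepsilon .$$
2. *Every $n\ge C_d\big(\varepsilon^{-1}H(\mathcal C,c_d\sqrt\varepsilon)+\varepsilon^{-2}\big)$ suffices.*

*Proof.* (1) Let $L=\lceil10dn^2+4d/(z_d\varepsilon)\rceil$, and divide $\mathbb I^d$ into cubes of side $1/L$. Replace $\vec V$ by a point $\vec V^*$ drawn uniformly from the cube that contains it. If $(X,\vec V)$ has law $P$, write $P^*$ for the law of $(X,\vec V^*)$. The map $P\mapsto P^*$ is affine and sends $\mathcal P$ into $\mathcal P$. The density of $P^*$ with respect to $Q=\mu\otimes d\vec v$ is at most $L^d$, so $\mathrm{KL}(P^*\|Q)\le\kappa:=d\log L$. Also,
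$$\iint|\tau_P-\tau_{P^*}|\,d\mu\,d\vec v\le\sum_i\mathbb E|V_i-V_i^*|\le\frac dL .$$
Thus $W$ and $Z$ change by at most $d/L$, and
$$\|\tau_P-\tau_{P^*}\|\le\sqrt{\frac dL}\le\frac{\sqrt\varepsilon}2,\qquad|\delta(P)-\delta(P^*)|\le\frac{2d}{Lz_d}\le\frac\varepsilon2 .$$

Suppose that the asserted bound fails, with $C_d$ sufficiently large. Then $\mathcal C$ contains a $3\sqrt\varepsilon$-separated family $P_1,\dots,P_M$ so large that Theorem 3.1 applies to $P_1^*,\dots,P_M^*$ with $\rho=2\sqrt\varepsilon$. For the resulting $\pi$,
$$\delta(P_j)\ge\delta(P_\pi)+3\varepsilon\quad\text{whenever }\pi_j>0 .$$
In either problem, we obtain a test that accepts with probability at least $2/3$ under each of these $P_j$ and at most $1/3$ under $P_\pi$, whatever the marginals. In (T) it is the given test. In (E) we have $P_\pi\in\mathcal C$, and we accept when the estimate exceeds $\delta(P_\pi)+\varepsilon$.

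Claim 2 provides a random choice of marginals, independent of the sample and of $P$, that hides the position of $\vec V$ inside its cube. Let $\Lambda$ be the Markov kernel that transforms a sample accordingly. Averaging the guarantees of the test over the marginals gives
$$\mathrm{TV}\Big(\Lambda\sum_j\pi_jP_j^n,\;\Lambda P_\pi^n\Big)\ge\frac13 .$$
By Claim 2, replacing every law by its starred version moves each of the two arguments by at most $1/10$. After this replacement, their distance is at most $1/10$ by Theorem 3.1. This gives $1/3\le3/10$, a contradiction.

(2) Take the estimator $\hat\delta$ of Claim 3 with $\rho=c_d\sqrt\varepsilon$. For suitable constants, $\mathbb E(\hat\delta-\delta)_+\le\varepsilon/6$ on $\mathcal P$ and $\mathbb E|\hat\delta-\delta|\le\varepsilon/6$ on $\mathcal C$. By Markov's inequality, $\hat\delta$ solves (E), and accepting when $\hat\delta>1-\varepsilon/2$ solves (T). ∎

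For fixed $\varepsilon$ and $d$ and large entropy $H$, part (1) says that $n$ is at least of order $\sqrt H/\log H$. Together with Claim 3, it also answers the question of the introduction. If $n$ observations solve (E) or (T), then $O(n^2\log^2(2n))$ observations estimate the whole function $\tau_P$ on $\mathcal C$ with mean squared error at most $C_d\varepsilon$.

**Corollary 3.3.** *Let $\mathcal C$ be a convex model, and let the response marginals be unknown. Then $\delta$ has a uniformly consistent estimator on $\mathcal C$ if and only if $\mathcal C$ is totally bounded in Sobolev distance. If this holds and $\mu$ is uniform on $\mathbb I$, then the kernel estimator $\delta_n$ is uniformly consistent on $\mathcal C$ whenever $h\to0$ and $nh\to\infty$.*

*Proof.* Necessity is Theorem 3.2(1). For sufficiency, use Claim 3 with $\rho_n\to0$ so slowly that $H(\mathcal C,\rho_n)/n\to0$.

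For the last statement, $\Omega((\vec v-\hat V_k)/h)$ equals $1_{\{\vec V_k\le\vec v\}}$ unless $|v_i-V_{ki}|\le h+\Delta_n$ for some $i$. Let $\alpha_n'$ be $\alpha_n$ with these indicators substituted, and let $f_n=n^{-1}\sum_k\phi_h(\cdot-X_k)$. Then
$$\|\alpha_n-\alpha_n'\|^2\le2d(h+\Delta_n)\|f_n\|^2,\qquad\mathbb E\|f_n\|^2\le1+\frac{\int\phi^2}{nh},\qquad\mathbb E\|\alpha_n'-\mathbb E\alpha_n'\|^2\le\frac{\int\phi^2}{nh}.$$
Furthermore, $\mathbb E\alpha_n'$ is the convolution in $u$ of $\phi_h$ with $\tau_P$, extended by zero. These convolution operators are contractions of $L^2$ and converge strongly to the identity, so they converge uniformly on totally bounded sets. Hence $\|\alpha_n-\tau_P\|\to0$ in probability, uniformly on $\mathcal C$. The same substitution shows that $\|\beta_n-\upsilon_P\|\to0$ uniformly. Since $Z\ge z_d$, the result follows. ∎

We now suppose, as in [1], that all marginals are known, and we turn to rates of convergence. Let $K\subset L^2(\mu)$ be a convex set containing $0$, whose elements satisfy $|g|\le1$ and $\int g\,d\mu=0$. Define
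$$\mathcal C(K)=\{P\in\mathcal P:\ \tau_P(\cdot,\vec v)-\upsilon_P(\vec v)\in K\text{ for almost all }\vec v\},$$
$$R_n(K)=\inf_{\hat\delta}\sup_{P\in\mathcal C(K)}\mathbb E|\hat\delta-\delta(P)| .$$
Smoothness and monotonicity in the predictor are assumptions of this form.

Let $H_{\rm loc}(K,\rho)$ be the supremum of $H(K\cap B,\rho)$ over closed balls $B$ of radius $2\rho$ centered in $K$. A maximal $2\rho$-separated set supplies a cover of $K$ by such balls, so
$$H(K,\rho)\le H(K,2\rho)+H_{\rm loc}(K,\rho).\tag{3.1}$$
Let $w_N(K)=\inf_E\sup_{g\in K}\operatorname{dist}(g,E)$, where $E$ ranges over subspaces of $L^2(\mu)$ of dimension at most $N$.

**Theorem 3.4.** *Let $K$ be as above, and let $n\ge2$.*

1. *If $0<\rho\le1$ and $H_{\rm loc}(K,\rho)\ge C_d\big(n^2\rho^4+\log(2/\rho)\big)$, then $R_n(K)\ge c_d\rho^2$. If also $K=-K$, then for every test of independence against $\{P\in\mathcal C(K):\delta(P)\ge c_d\rho^2\}$, the two worst-case error probabilities sum to at least $4/5$.*
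2. *For all $\rho>0$ and $N\ge1$,*
$$R_n(K)\le C_d\Big(n^{-1/2}+\min\Big\{\rho^2+\frac{H(K,\rho)}n,\ w_N(K)^2+\frac{\sqrt N}n\Big\}\Big).$$

Part (1) is the new assertion. Part (2) uses two standard methods, least squares on a net and the projection estimator of Laurent [20], and is included for comparison.

*Proof.* (1) Let $s=1$ on $[0,1/2]$ and $s=-1$ on $(1/2,1]$. For a centered function $g$ with $|g|\le1$, let $P_g$ have density $1+g(x)s(v_1)/2$ with respect to $\mu\otimes d\vec v$. Under $P_g$, the vector $\vec V$ is uniform on $\mathbb I^d$, and
$$\tau_{P_g}-\upsilon_{P_g}=g(x)\psi(\vec v),\qquad\psi(\vec v)=\tfrac12\min(v_1,1-v_1)\,v_2\cdots v_d .$$
Since $0\le\psi\le1$, we have $P_g\in\mathcal C(K)$ for $g\in K$. Put $\lambda=\|\psi\|$. Bounding $\mathrm{KL}$ by the chi-square divergence, we get
$$\|\tau_{P_g}-\tau_{P_{g'}}\|=\lambda\|g-g'\|,\qquad\mathrm{KL}(P_g\|P_{g'})\le\tfrac12\|g-g'\|^2.\tag{3.2}$$

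By hypothesis, a ball of radius $2\rho$ centered in $K$ contains enough $\rho$-separated functions $g_j\in K$ to apply Theorem 3.1, with separation $\lambda\rho$ and $\kappa=2\rho^2$. The resulting mixture is $P_\pi=P_{\bar g}$, where $\bar g=\sum_j\pi_jg_j\in K$. Comparing an estimator with $\delta(P_{\bar g})+\lambda^2\rho^2/2$ gives a test of $P_{\bar g}^n$ against $\sum_j\pi_jP_{g_j}^n$. Its error probabilities sum to at least $9/10$, so $R_n(K)\ge\frac9{40}\lambda^2\rho^2$.

Suppose that $K=-K$. Independently for each observation, with probability $1/2$, redraw $\vec V$ from its conditional law given $X$ under $P_{-\bar g}$. This turns $P_{\bar g}$ into the independence law $P_0$, and turns $P_{g_j}$ into $P_{(g_j-\bar g)/2}\in\mathcal C(K)$. It does not increase total variation. At most one $g_j$ is at distance less than $\rho/2$ from $\bar g$, and its weight is at most $1/10$. For every other $j$, we have $\delta(P_{(g_j-\bar g)/2})\ge\lambda^2\rho^2/4$. The error probabilities of a test therefore sum to at least $1-\frac1{10}-\frac1{10}$.

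(2) The entropy bound is part of Claim 3. For the other bound, let $E$ have dimension at most $N$. Centering the elements of $E$ does not increase the distance from $E$ to any $g\in K$, so we may assume that they are centered. Let $\Pi$ be the orthogonal projection onto $E$, with kernel $e(x,x')$, and put
$$U_n=\frac1{n(n-1)}\sum_{k\ne l}e(X_k,X_l)\int1_{\{\vec V_k\le\vec v\}}1_{\{\vec V_l\le\vec v\}}\,d\vec v .$$
Its mean is $\int\|\Pi\tau_P(\cdot,\vec v)\|^2d\vec v$. This differs from $\|\tau_P-\upsilon_P\|^2$ by at most $\sup_{g\in K}\operatorname{dist}(g,E)^2$.

Each summand has second moment at most $\iint e^2\,d\mu\,d\mu\le N$. Its conditional mean given observation $k$ is $\int1_{\{\vec V_k\le\vec v\}}\Pi\tau_P(X_k,\vec v)\,d\vec v$, which has second moment at most $1$. Hoeffding's variance formula gives
$$\operatorname{Var}U_n\le\frac4n+\frac{2N}{n(n-1)} .$$
Dividing $U_n$ by the estimator $\hat Z$ from the proof of Claim 3 finishes the proof. ∎

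**Corollary 3.5.** *Let $K$ be as in Theorem 3.4. The implied constants below may depend on $K$ and $d$.*

1. *If $R_n(K)=O(n^{-1/2})$, then $H(K,\rho)=O(\rho^{-4})$ as $\rho\to0$.*
2. *If $H(K,\rho)\asymp\rho^{-\gamma}$ as $\rho\to0$, with $\gamma>0$, then*
$$n^{-1/2}+n^{-4/(\gamma+4)}\ \lesssim\ R_n(K)\ \lesssim\ n^{-1/2}+n^{-2/(\gamma+2)} .$$
*If in addition $w_N(K)=O(N^{-1/\gamma})$, then the left side is the exact order.*

*Proof.* (1) Given $\rho\le1$, choose $n\asymp\rho^{-4}$ with $R_n(K)<c_d\rho^2$. Theorem 3.4 forces $H_{\rm loc}(K,\rho)\lesssim\rho^{-4}$. Now iterate (3.1), noting that $H(K,\rho)=H_{\rm loc}(K,\rho)$ for $\rho\ge1/2$.

(2) For a sufficiently large fixed $J$ and all small $\rho$, we have $H(K,\rho)-H(K,2^J\rho)\gtrsim\rho^{-\gamma}$. By (3.1), some $\rho'\in[\rho,2^J\rho]$ satisfies $H_{\rm loc}(K,\rho')\gtrsim\rho^{-\gamma}$. Theorem 3.4(1) applies to $\rho'$ when $\rho$ is a small multiple of $n^{-2/(\gamma+4)}$ and $n$ is large. This gives the second term of the lower bound.

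For the first term, fix a nonzero $g\in K$ and put $t=1-n^{-1/2}$. By (3.2), $\mathrm{TV}(P_g^n,P_{tg}^n)\le1/2$, while $\delta(P_g)-\delta(P_{tg})=(1-t^2)\delta(P_g)\gtrsim n^{-1/2}$.

The upper bounds follow from Theorem 3.4(2), with $\rho=n^{-1/(\gamma+2)}$ or $N\asymp n^{2\gamma/(\gamma+4)}$. ∎

## 4. Examples

The first three examples show that the bounds for estimation cannot be improved using entropy alone. The fourth explains the assumption on the marginals in Theorem 3.2.

**Example 4.1 (smoothness and monotonicity).** Let $\mu$ be uniform on $\mathbb I^p$, and let $K$ consist of the centered functions in the Hölder unit ball of order $s>0$. It is classical that $H(K,\rho)\asymp\rho^{-p/s}$ and $w_N(K)\lesssim N^{-s/p}$ [21]. Hence
$$R_n(K)\asymp n^{-1/2}+n^{-4s/(4s+p)},$$
the familiar rate for quadratic functionals. The lower bound in Corollary 3.5 is thus attained for every $\gamma$.

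Next let $K$ consist of the centered functions bounded by $1$ that are nonincreasing in each coordinate. For $p\ge3$, uniformly bounded coordinatewise monotone functions have $L^2$ entropy of order $\rho^{-2(p-1)}$ [22], and centering does not change this order. Therefore $R_n(K)\gtrsim n^{-2/(p+1)}$. Stochastic monotonicity does not allow the rate $n^{-1/2}$ with four or more predictors.

**Example 4.2 (the upper bounds are attained).** Let $\mu$ be uniform on $\mathbb I$, and let $r_1,r_2,\dots$ be the Rademacher functions. For $0<\sigma\le1$, orthogonality gives
$$\chi^2\Big(\frac1M\sum_{i\le M}P_{\sigma r_i}^n\,\Big\|\,P_0^n\Big)=\frac{(1+\sigma^2/4)^n-1}M\le\frac{e^{n\sigma^2/4}}M,\tag{4.1}$$
while $\delta(P_{\sigma r_i})\asymp\sigma^2$ and $\delta(P_0)=0$. We also use Maurey's lemma: in a Hilbert space, the convex hull of $m$ vectors of norm at most $\sigma$ is covered by $m^{\lceil\sigma^2/\eta^2\rceil}$ balls of radius $\eta$.

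The convex hull of $P_0,P_{r_1},\dots,P_{r_M}$ therefore has entropy $O(\log M)$ at every fixed radius. By (4.1), problem (E) on this model needs order $\log M$ observations for small fixed $\varepsilon$. This matches Theorem 3.2(2).

Now fix $\gamma>2$, put $\sigma_i=(\log(ei))^{-1/\gamma}$, and let
$$K=\Big\{\sum_ia_ir_i:\ \sum_i|a_i|/\sigma_i\le1\Big\}.$$
The functions $\sigma_Mr_i$, $i\le M$, show that $H(K,\rho)\gtrsim\rho^{-\gamma}$. For the reverse bound, group the indices into blocks $2^j\le\log(ei)<2^{j+1}$, and let $J$ be minimal with $2^{-J/\gamma}\le\rho$. The blocks $j\ge J$ together contribute at most $\rho$ in norm. To block $j<J$, apply Maurey's lemma with $\eta_j=\rho2^{-\beta(J-j)}$, where $0<2\beta<1-2/\gamma$. This gives a cover of radius $O(\rho)$ whose logarithmic size is at most a constant times
$$\sum_{j<J}2^{j(1-2/\gamma)}\eta_j^{-2}\lesssim\rho^{-\gamma}.$$
Finally, (4.1) with $M=\lceil\exp(n^{\gamma/(\gamma+2)})\rceil$ and $\sigma=\sigma_M$ gives $R_n(K)\gtrsim n^{-2/(\gamma+2)}$. This matches the upper bound in Corollary 3.5.

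**Example 4.3 (the order $\sqrt H/\log H$ is attained).** Let $d=1$. Fix a small $\varepsilon$, and then an integer $\ell$ with $2^{-\ell}$ sufficiently small compared with $\varepsilon$. For large even $m$, put $b=\lfloor(\log_2m)/10\rfloor$ and let $X=(x_1,\dots,x_b)$ be uniform on $\{1,\dots,m\}^b$.

For $\theta\in\{-1,1\}^m$ with zero sum, generate the binary digits of $V$ as follows. The first digit is $(1-\theta_{x_1})/2$. The next $\ell$ digits are fair coin tosses. The next $b-1$ digits are $(1-\theta_{x_i})/2$ for $i=2,\dots,b$, and the rest are fair coin tosses. Then $V$ is uniform. Let $\mathcal C$ be the convex hull of these laws.

For a mixture in which $\theta$ has mean $\bar\theta$, the function $\tau$ is uniformly within $2^{-\ell}$ of $v+\bar\theta_{x_1}\min(v,1-v)$. Consequently,
$$\delta=\frac{|\bar\theta|^2}{2m}+O(2^{-\ell}),$$
where $|\cdot|$ is the Euclidean norm. The Varshamov–Gilbert bound [19], applied to strings $(\theta',-\theta')$, gives $e^{cm}$ admissible strings that differ pairwise in at least $m/8$ places. Hence $H:=H(\mathcal C,3\sqrt\varepsilon)\ge cm$.

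The first $\ell+b$ digits of an observation, together with $X$, reveal the vector $q=b^{-1}\sum_i\theta_{x_i}\mathbf e_{x_i}\in\mathbb R^m$. Its mean is $\bar\theta/m$. The U-statistic with kernel $m\langle q,q'\rangle$ is therefore unbiased for $|\bar\theta|^2/m$, and the conditional mean of the kernel given $q$ lies in $[-1,1]$.

The kernel is bounded in absolute value by $mD/b^2$, where $D$ counts the pairs $(i,i')$ with $x_i=x'_{i'}$. These coincidences are pairwise independent, so the second moment of the kernel is at most $1+m/b^2$. With $n=\lceil A\sqrt m/b\rceil$, the variance of the statistic is thus at most $2/A^2+o(1)$ as $m\to\infty$.

If the response marginal is unknown, we read the digits from the ranks. With probability tending to one, $\Delta_n\le m^{-1/5}$. The digits of observation $k$ are then correct unless $V_k$ is within $m^{-1/5}$ of a multiple of $2^{-\ell-b}$, an event of probability $o(1)$. Since $mD/b^2$ has conditional mean one given either observation, these errors change the statistic by $o(1)$ in probability. For large fixed $A$, problem (E) is therefore solved with $O(\sqrt m/\log m)=O(\sqrt H/\log H)$ observations.

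**Example 4.4 (known marginals).** Let $X$ be uniform on $\mathbb I$, let $P_j$ be the law of $(X,\,jX\bmod1)$, and let $\mathcal C$ be the convex hull of $P_1,P_2,\dots$. The functions $\tau_{P_j}-\upsilon_{P_j}$ have squared norm $1/6$ and tend weakly to zero, so $\mathcal C$ is not totally bounded.

If the marginals are known, however, each observation almost surely reveals the component $J_k$ from which it was drawn. Then $n^{-1}\sum_k\tau_{P_{J_k}}$ estimates $\tau$ with mean squared error at most $1/(6n)$. Theorem 3.2(1) and Corollary 3.3 thus fail for arbitrary convex models with known response marginals. Some restriction, such as those in Theorems 3.1 and 3.4, is needed.

## 5. Conclusion and Discussion

On a convex model with known predictor distribution and unknown response marginals, estimating the measure of complete dependence is possible only if the whole conditional distribution can be estimated in Sobolev distance. At fixed accuracy, the sample size lies between the orders $\sqrt H/\log H$ and $H$, and both ends occur. With known marginals, the models $\mathcal C(K)$ with polynomial entropy satisfy a corresponding pair of bounds without logarithms.

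The examples show that entropy alone does not determine the exact sample size, and we do not identify a quantity that does. Convexity cannot be dropped from problem (E), since $\delta$ is constant on any model of completely dependent laws. Except in Theorem 3.1, our constants depend on the response dimension. The estimator based on a net is not meant for computation. All lower bounds remain valid when $\mu$ is unknown, and Claim 1 applies to any statistical model.

## Appendix

The first inequality below is a form of the pinning, or correlation rounding, argument of [23, 24], which also yields finite de Finetti theorems [25]. We combine it with Fano's inequality to obtain a posterior under which new observations are nearly independent while the parameter is still uncertain.

**Claim 1.** *Let $P_1,\dots,P_M$, $M\ge2$, and $Q$ be probability measures with $\mathrm{KL}(P_j\|Q)\le\kappa$ for all $j$. Let $\theta$ be uniform on $\{1,\dots,M\}$, and let $S_1,S_2,\dots$ be i.i.d. with law $P_\theta$ given $\theta$. For all integers $n,T\ge1$, there is an integer $t\in[T,2T)$ such that the posterior $\pi$ given $S_1,\dots,S_t$ satisfies*
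$$\mathbb E\,\mathrm{KL}\Big(\sum_j\pi_jP_j^n\,\Big\|\,P_\pi^n\Big)\le\frac{n^2\kappa}{2T},\qquad\mathbb E\max_j\pi_j\le\frac{2T\kappa+\log2}{\log M}.$$

*Proof.* For probability measures $A_j$ and $B$, with $\bar A=\sum_j\pi_jA_j$, we have the identity
$$\sum_j\pi_j\mathrm{KL}(A_j\|B)=\sum_j\pi_j\mathrm{KL}(A_j\|\bar A)+\mathrm{KL}(\bar A\|B).\tag{A.1}$$
Let $\pi$ be the posterior at time $t$, and put
$$a_t=I(\theta;S_{t+1}\mid S_1,\dots,S_t)=\mathbb E\sum_j\pi_j\mathrm{KL}(P_j\|P_\pi).$$
Taking $A_j=P_j$ and $B=Q$ in (A.1) shows that $0\le a_t\le\kappa$.

Next take $A_j=P_j^n$ and $B=P_\pi^n$. The left side of (A.1) has expectation $na_t$. The first term on the right has expectation $I(\theta;S_{t+1},\dots,S_{t+n}\mid S_1,\dots,S_t)$, which is $a_t+\dots+a_{t+n-1}$ by the chain rule. Therefore
$$\mathbb E\,\mathrm{KL}\Big(\sum_j\pi_jP_j^n\,\Big\|\,P_\pi^n\Big)=\sum_{i=0}^{n-1}(a_t-a_{t+i}).$$
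For each $i$,
$$\sum_{t=T}^{2T-1}(a_t-a_{t+i})=\sum_{l=0}^{i-1}(a_{T+l}-a_{2T+l})\le i\kappa .$$
The average of the expected divergences over $t\in[T,2T)$ is thus at most $n^2\kappa/(2T)$, and some $t$ satisfies the first inequality.

For this $t$, the quantity $\mathbb E\max_j\pi_j$ is the probability that the posterior mode equals $\theta$. Since $I(\theta;S_1,\dots,S_t)=a_0+\dots+a_{t-1}\le2T\kappa$, Fano's inequality gives the second bound. ∎

**Claim 2.** *Let $L\ge10dn^2$, and define $P^*$ as in the proof of Theorem 3.2. There are random increasing homeomorphisms $F_1,\dots,F_d$ of $\mathbb I$ with the following property. If $\Lambda$ is the Markov kernel that draws them once and applies $F_i$ to the $i$th response coordinate of all $n$ observations, then*
$$\mathrm{TV}\big(\Lambda P^n,\Lambda(P^*)^n\big)\le\frac1{10}\qquad\text{for every }P\in\mathcal P.$$

*Proof.* Write $\operatorname{logit}u=\log(u/(1-u))$. Let $A_{il}$, for $i\le d$ and $l\le L$, be independent and uniform on $[-B,B]$, where $B=40nd$. Let $F_i$ fix the multiples of $1/L$, and for $0<u<1$ set
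$$F_i\Big(\frac{l-1+u}L\Big)=\frac{l-1+\operatorname{logit}^{-1}(\operatorname{logit}u+A_{il})}L .$$
Given $F_i$, the variable $F_i(V_i)$ has the continuous distribution function $F_i^{-1}$. Thus $\Lambda$ is a random choice of marginals.

Couple the two samples as in the definition of $P^*$. Except on an event of probability at most $dn^2/(2L)\le1/20$, the values $V_{1i},\dots,V_{ni}$ lie in distinct grid intervals for every $i$. Condition on the two samples, outside this exceptional event. The $nd$ transformed coordinates then use distinct variables $A_{il}$, so they are independent.

Let $u$ and $u^*$ be the relative positions of $V_{ki}$ and $V_{ki}^*$ in their common interval. The conditional laws of $F_i(V_{ki})$ and $F_i(V_{ki}^*)$ are within total variation
$$\frac{|\operatorname{logit}u-\operatorname{logit}u^*|}{2B}.$$
Unconditionally, both $u$ and $u^*$ are uniform, and $\mathbb E|\operatorname{logit}u|=2\log2<2$. Summing over the coordinates and averaging over the samples bounds the total variation by $1/20+2nd/B=1/10$. ∎

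**Claim 3.** *Let $\mathcal C$ be any model with $H=H(\mathcal C,\rho)<\infty$, and put $r_n=H/n+n^{-1/2}$. There are estimators $\hat\delta$ and $\hat\tau$, using the responses only through their ranks, such that*
$$\mathbb E(\hat\delta-\delta(P))_+\le C_dr_n\quad(P\in\mathcal P),$$
$$\mathbb E|\hat\delta-\delta(P)|+\mathbb E\|\hat\tau-\tau_P\|^2\le C_d(\rho^2+r_n)\quad(P\in\mathcal C).$$
*Moreover, $R_n(K)\le C_d\big(\rho^2+H(K,\rho)/n+n^{-1/2}\big)$ for $K$ as in Theorem 3.4.*

*Proof.* Let $\mathcal N$ consist of the functions $\tau_Q$, with $Q$ in a maximal $\rho$-separated subset of $\mathcal C$. For an $\mathbb I$-valued function $g$, define
$$\ell(g;x,\vec y)=\int\big(1_{\{\vec y\le\vec v\}}-g(x,\vec v)\big)^2d\vec v .$$
Let $\hat\tau$ minimize $n^{-1}\sum_k\ell(g;X_k,\hat V_k)$ over $g\in\mathcal N$, and let $\hat W$ be the minimum. Since $\ell$ is $1$-Lipschitz in each coordinate of $\vec y$, replacing $\hat V_k$ by $\vec V_k$ changes the criterion by at most $\Delta_n$.

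Write $\tau=\tau_P$ and $W_n=n^{-1}\sum_k\ell(\tau;X_k,\vec V_k)$. Then $\mathbb EW_n=W(P)$ and $\mathbb E|W_n-W(P)|\le n^{-1/2}$. Put
$$\xi_k(g)=\ell(g;X_k,\vec V_k)-\ell(\tau;X_k,\vec V_k),\qquad m(g)=\|g-\tau\|^2,$$
and let $\bar\xi(g)$ be the average of the $\xi_k(g)$. We have $|\xi_k(g)|\le1$, $\mathbb E\xi_k(g)=m(g)$ and $\mathbb E\xi_k(g)^2\le4m(g)$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ then gives $\mathbb Ee^{-\xi_k(g)/8}\le e^{-m(g)/16}$. By a union bound,
$$\Gamma=\max_{g\in\mathcal N}\big(\tfrac12m(g)-\bar\xi(g)\big)_+$$
satisfies $\Pr(\Gamma>s)\le e^{H-ns/8}$ for $s>0$. Hence $\mathbb E\Gamma\le8(H+1)/n$.

For every $P\in\mathcal P$, we have $W_n-\hat W\le\Gamma+\Delta_n$. If $P\in\mathcal C$, some $g_0\in\mathcal N$ has $m(g_0)\le\rho^2$. In that case $\mathbb E\,\bar\xi(g_0)_+\le\rho^2+n^{-1/2}$, and
$$\hat W-W_n\le\bar\xi(g_0)+\Delta_n,\qquad\tfrac12m(\hat\tau)\le\Gamma+\bar\xi(g_0)+2\Delta_n .$$

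Let $\hat\upsilon$ be the empirical distribution function of the $\hat V_k$, and put $\hat Z=\max\{z_d,\int\hat\upsilon(1-\hat\upsilon)\,d\vec v\}$. Then
$$\mathbb E|\hat Z-Z(P)|\le\mathbb E\int|\hat\upsilon-\upsilon_P|\,d\vec v\le C_dn^{-1/2}.$$
For $\hat\delta=1-\hat W/\hat Z$, we have
$$\hat\delta-\delta(P)=\frac{W(P)-\hat W}{\hat Z}+\frac{W(P)}{Z(P)}\cdot\frac{\hat Z-Z(P)}{\hat Z},$$
and the first two assertions follow.

For the last assertion, the $\vec V_k$ are observed. Let $\mathcal N$ consist of the functions $c+g(x)$, truncated to $\mathbb I$, where $c\in\{0,1/n,\dots,1\}$ and $g$ belongs to a maximal $\rho$-separated subset of $K$. Then $\log|\mathcal N|\le H(K,\rho)+\log(n+1)$. For $P\in\mathcal C(K)$ and almost every $\vec v$, some element of $\mathcal N$ is within $\rho+1/n$ of $\tau(\cdot,\vec v)$. Define
$$\hat W=\int\min_{g\in\mathcal N}\frac1n\sum_k\big(1_{\{\vec V_k\le\vec v\}}-g(X_k)\big)^2d\vec v .$$
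The preceding bounds apply to the integrand at each fixed $\vec v$. Integrating them gives
$$\mathbb E|\hat W-W(P)|\le C_d\Big(\rho^2+\frac{H(K,\rho)}n+n^{-1/2}\Big),$$
and we conclude with $\hat\delta=1-\hat W/\hat Z$ as before. ∎
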